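# The Covariance Spectrum Limits Every Symmetric Binary Code for Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Search with binary quantization (BQ) ranks a database by Hamming distance and then reranks a shortlist exactly. Current theory evaluates particular codes, such as coordinate signs with or without a rotation. It does not say whether a better encoder, for instance a trained network, could make the shortlist much shorter.

We study this question for centered Gaussian embeddings in dimension $D\to\infty$ with a bounded, nonzero limiting spectrum. Codes have $m\asymp D$ bits, and the database size satisfies $1\ll\log N\ll\sqrt D$. The encoder is arbitrary, provided that it is independent of the database and serves both queries and items. We prove an explicit **spectral lower bound** on the exponent $e$ for which a shortlist of length $N^e$ can have recall tending to one.

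The bound is tight up to an absolute constant factor for every such spectrum, and it is sharp at both extremes. On isotropic data with $m\le D$, **plain sign bits are optimal among all encoders**, with exponent $1-4m/(\pi^2D)$. When all but an $\eta$ fraction of the variance lies in $\eta m$ directions, the optimal exponent is $\big((\pi/2-1)^2+O(\eta^{1/6})\big)D_{\rm eff}/m$, where $D_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. A two-stage code that cancels its own first-order error attains this value. The restrictions to high recall and to $\log N\ll\sqrt D$ cannot be dropped.

## 1 Introduction

Keeping the sign of each coordinate is about the simplest way to compress an embedding, and it works well in practice. It is natural to suspect that a better code exists. The sign map ignores the data distribution and treats coordinates separately. Source coding suggests that a learned encoder of the whole vector should improve on it. How much is there to gain?

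Xiao (2026) proposed to study BQ through the covariance $\Sigma$ of a Gaussian model of contrastive embeddings. That paper compares rotated and unrotated codes, fits a scaling law for their rank correlation, and calls for representations and codes to be designed together. The quantity behind these questions is the best search performance that *any* code can reach for a given $\Sigma$.

Correlation alone cannot identify this quantity. Recall depends on scores at probability level $1/N$, and Xiao and Cao (2026) observe that rank correlation can improve while nearest-neighbor comparisons get worse. An arbitrary encoder can also have highly non-Gaussian scores.

We show that this freedom is limited. After conditioning on a small amount of information, the score of any encoder has Gaussian tails at the scale that determines recall. A matrix inequality then bounds all encoders at once. Under the Gaussian model of Assumption 1, with one encoder for both queries and items, we obtain:

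- A lower bound on the shortlist needed for recall tending to one. It holds for every encoder over any fixed finite alphabet (§4, Theorem 1).
- An explicit binary code that removes its first-order error and is still scored by one Hamming distance (§5, Theorem 3).
- The optimal shortlist exponent: exactly when the top $m$ eigenvalues are equal, to leading order for concentrated spectra, and up to absolute constants in general (§6, Theorem 4).
- Encoders that beat the bound when recall below $1/4$ suffices, and also outside the model's range, when $\sqrt D\ll\log N\ll D$ (§7, Proposition 5).

## 2 Related Work

**Covariance and recall.** Xiao (2026) and Xiao and Cao (2026) analyze sign and sign–magnitude codes under a Gaussian model. Tepper et al. (2026) derive a distortion law and a recall estimator for project-then-quantize schemes. Herman (2026) predicts the recall of several index families from embedding statistics. These works evaluate specified codes. To our knowledge, no earlier result gives the optimal shortlist exponent over all Hamming-scored encoders.

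**Binary codes and their limits.** Hyperplane codes include SimHash (Charikar, 2002), its orthogonalized version (Ji et al., 2012), and learned rotations (Gong and Lazebnik, 2011). Shevchenko et al. (2023) study the optimal reconstruction error of sign encoders on Gaussian data. Yi et al. (2015) and Alon and Klartag (2017) bound the length of worst-case embeddings and sketches up to constants. Ordentlich and Polyanskiy (2024) find the rate–distortion limit for Gaussian inner products with an unrestricted decoder. Here the encoder is unrestricted, the decoder is a Hamming distance, and the criterion is recall.

**Noise shaping.** Feeding quantization error into later bits is the idea of Sigma–Delta quantization (Benedetto et al., 2006). Huynh and Saab (2020) apply it to binary embeddings with a decoder other than Hamming distance. Jégou et al. (2012) use a nonlinear encoder for overcomplete binary codes. Our construction adapts error feedback to the Hamming score, where it attains the optimal leading constant.

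**Measure decompositions and Gaussian projections.** Lemma 7 follows the approach of decomposing a measure into well-behaved components at small information cost (Eldan, 2020; El Alaoui and Montanari, 2022). Its proof uses the optimality condition for maximum-likelihood mixtures (Lindsay, 1983). Gaussian behavior of projections is classical for uniform directions (Diaconis and Freedman, 1984), including in the tails (Sodin, 2007). Jiang et al. (2020) study inner products of log-concave vectors. In Lemma 8 the direction is itself a codeword, so we can assume only that it is subgaussian.

## 3 Preliminaries

### 3.1 Symmetric Binary Quantization

Fix a finite alphabet $\mathcal A\subset\mathbb R$ with at least two elements. An **encoder** is a measurable map $f:\mathbb R^D\to\mathcal A^m$, and its **score** is $\langle f(q),f(x)\rangle$. For $\mathcal A=\{\pm1\}$, ranking by score is ranking by Hamming distance. The two-bit score of Xiao (2026) has $\mathcal A=\{\pm1,\pm2\}$.

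The encoder may depend on $\Sigma$ and $N$, and may use shared or per-vector random coins. It may therefore be trained on an independent sample. It may not depend on the database itself.

Let $\gamma$ be the supremum of the squared correlation between an $\mathcal A$-valued variable and a standard Gaussian $G$. For $\mathcal A=\{\pm1\}$,
$$\gamma=2/\pi .$$
Indeed, for a given bias the best variable is $\operatorname{sign}(G-t)$. Its squared covariance with $G$ is $\frac2\pi e^{-t^2}$. Its variance is $1-\Pr[|G|\le|t|]^2\ge e^{-t^2}$, as one sees by comparing a square with its circumscribed disk. Equality holds at $t=0$.

### 3.2 From Recall to the Shortlist Exponent

Let $x_*$ maximize $\langle q,x_i\rangle$ over the database $x_1,\dots,x_N$. The **shortlist length** is
$$L=\#\{i:\langle f(q),f(x_i)\rangle\ge\langle f(q),f(x_*)\rangle\}.$$
For binary codes, this counts the items in the smallest Hamming ball around the query that contains $x_*$. The **optimal shortlist exponent** is
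$$e^*=\inf\{e:\ \Pr[L\le N^e]\to1\text{ for some sequence of encoders}\}.$$

### 3.3 The Gaussian Model

**Assumption 1.** The vectors $q,x_1,\dots,x_N$ are independent with law $\mathcal N(0,\Sigma)$. As $D\to\infty$:

- (a) The eigenvalues satisfy $1\ge\lambda_1\ge\dots\ge\lambda_D\ge0$. Their empirical distribution converges to a law other than $\delta_0$.
- (b) The ratio $m/D$ converges to a positive finite limit.
- (c) $N\to\infty$ and $\log N=o(\sqrt D)$.

Part (c) includes every growing database of polynomial size. We set $\lambda_j=0$ for $j>D$ and write
$$\tau_k=\sum_{j\le k}\lambda_j,\qquad D_{\rm eff}=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}.$$
In statements about exponents, ratios of spectral sums stand for their limits.

**Roadmap.** Section 4 bounds $e^*$ from below, and Section 5 bounds it from above. Section 6 compares the two bounds. Full proofs are in the appendices.

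## 4 A Ceiling on Every Encoder

Define the **spectral ceiling** $\bar\rho\in[0,1]$ by
$$\bar\rho^{\,2}=\frac1{\operatorname{tr}\Sigma^2}\,\min_{t\ge0}\sum_{j\le m}\big((\lambda_j-t)_++\gamma t\big)^2. \tag{1}$$

**Theorem 1 (Shortlist lower bound).** *Under Assumption 1, for every $\xi>0$ there is $\delta>0$ such that, for all large $D$ and every encoder,*
$$\Pr\big[L\ge N^{1-\bar\rho^2-\xi}\big]\ge\delta .$$
*In particular, $e^*\ge1-\bar\rho^{\,2}$.*

The form of (1) comes from the following inequality. In its application, $\Gamma$ is the covariance of the code and $A$ is its linear part.

**Lemma 2 (Spectral inequality).** *Let $A\in\mathbb R^{m\times D}$ satisfy $AA^\top\preceq\Gamma$ and $\operatorname{tr}AA^\top\le\gamma\operatorname{tr}\Gamma$. Then $\operatorname{tr}(A\Sigma A^\top)\le\bar\rho\,\|\Sigma\|_F\|\Gamma\|_F$.*

*Proof.* Let $a_j\le b_j$ be the eigenvalues of $AA^\top$ and $\Gamma$ in decreasing order. By von Neumann's trace inequality, for every $t\ge0$,
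$$\operatorname{tr}(A\Sigma A^\top)\le\sum_{j\le m}\lambda_ja_j\le\sum_{j\le m}(\lambda_j-t)_+b_j+t\sum_{j\le m}a_j\le\sum_{j\le m}\big((\lambda_j-t)_++\gamma t\big)b_j .$$
Apply Cauchy–Schwarz. ∎

*Proof sketch of Theorem 1.* Jointly Gaussian scores with correlation $\rho>0$ need a shortlist of length $N^{1-\rho^2+o(1)}$. The work lies in reducing an arbitrary encoder to this case.

We split the joint law of a vector and its code into components on which linear and quadratic forms concentrate. For each pair of components, the true and quantized scores have Gaussian exponential moments after suitable centering and conditioning. Because both sides use the same encoder, with probability bounded below the query and its nearest neighbor fall into components that behave alike. On that event Lemma 2 bounds the correlation. The full proof is in Appendix A.

## 5 Why Correction Helps: A Two-Stage Code

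From now on, $\mathcal A=\{\pm1\}$ and $\gamma=2/\pi$ unless stated otherwise. We first encode a block $g\sim\mathcal N(0,I_d)$ with an integer number $\beta\ge1$ of bits per coordinate. Put $\beta_2=\lceil\beta^{2/3}\rceil$ and $\beta_1=\beta-\beta_2$.

1. **Project.** Output $\operatorname{sign}(O_jg)$ for independent Haar rotations $O_1,\dots,O_{\beta_1}$.
2. **Measure the error.** Compute $n_j=O_j^\top\operatorname{sign}(O_jg)-\sqrt\gamma\,g$ and $\mathcal E=\sum_jn_j$.
3. **Correct.** Output $\operatorname{sign}(Wu)$, where $u=g-\mathcal E/(\sqrt\gamma\beta_2)$ and $W$ is a standard Gaussian $\beta_2d\times d$ matrix.

The matrices are shared by all vectors. The full code standardizes the top $k$ principal coordinates and cuts them into consecutive blocks of a large constant size $d$. A block with smallest eigenvalue $\lambda$ receives $\beta=\lfloor m\lambda/\tau_k\rfloor$ bits per coordinate.

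**Theorem 3 (Shortlist of the corrected code).** *Under Assumption 1, fix $\alpha\in(0,1]$ and let $k=\lceil\alpha m\rceil$. The corrected code shows that*
$$e^*\le\frac1{\operatorname{tr}\Sigma^2}\Big[\Big(\frac\pi2-1+6\alpha^{1/6}\Big)^2\frac{\tau_k^2}m+\sum_{j>k}\lambda_j^2\Big]. \tag{2}$$

*Proof sketch.* The first stage has two kinds of error. Signal-times-noise terms have variance $2\gamma(1-\gamma)$ per bit, and noise-times-noise terms have variance $(1-\gamma)^2$ per bit. The second stage cancels the first kind. For large $\beta$ it uses a vanishing fraction of the bits. The full proof is in Appendix B.

**Remark 1 (Comparison with hyperplanes).** For any $m$ hyperplanes through the origin, the arcsine law gives $\operatorname{tr}AA^\top=\gamma m$ and $\|\Gamma\|_F^2\ge\|AA^\top\|_F^2+(1-\gamma^2)m$. Put $c_1=\pi^2/4-1$. As in Lemma 2, the Pearson correlation $\rho$ between the score and $\langle q,x\rangle$ then satisfies
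$$\rho^2\operatorname{tr}\Sigma^2\le\sum_j(\lambda_j-t)_+^2+\frac{mt^2}{c_1}\quad(t\ge0),\qquad\text{so}\qquad 1-\rho^2\ge\frac{c_1\tau_k^2}{(m+c_1k)\operatorname{tr}\Sigma^2}.$$
For the corrected code, $1-\rho^2$ is asymptotically at most the right side of (2). On concentrated spectra this loss is therefore smaller by a factor approaching $(\pi+2)/(\pi-2)\approx4.5$.

## 6 A Scaling Law for the Optimal Code

**Theorem 4 (Optimal exponent).** *Under Assumption 1, the following hold for binary codes.*

*(a) **Flat spectra.** If $m\le D$ and $\lambda_1=\lambda_m$, then*
$$e^*=1-\frac4{\pi^2}\,\frac{m\lambda_1^2}{\operatorname{tr}\Sigma^2}.$$
*The signs of the top $m$ principal coordinates attain this exponent.*

*(b) **Concentrated spectra.** If $\tau_{\lfloor\eta m\rfloor}\ge(1-\eta)\operatorname{tr}\Sigma$ for a fixed $\eta\in(0,1/2]$, then*
$$e^*=\Big(\Big(\frac\pi2-1\Big)^2+O(\eta^{1/6})\Big)\frac{D_{\rm eff}}m,$$
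*with an absolute implied constant.*

*(c) **All spectra.** We have $V/500\le e^*\le44V$, where*
$$V=\frac1{\operatorname{tr}\Sigma^2}\min_{1\le k\le m}\Big[\frac{\tau_k^2}m+\sum_{j>k}\lambda_j^2\Big].$$

Part (b) covers every spectrum when $m\ge D/\eta$. It also covers one bit per dimension when the variance lies mostly in a small fraction of the directions. The proof is in Appendix C.

**Remark 2 (Two-bit scores).** Every four-letter alphabet has $\gamma<0.883$ (Max, 1960). Take $\Sigma=I$ and $m=D$, and set $t=1$ in (1). Theorem 1 gives $e^*\ge1-\gamma^2>0.22$. This applies to the sign–magnitude score with any rotation, threshold rule or learned encoder.

## 7 Design Implications: When a Better Encoder Can Help

*Table 1: The two extremes of Theorem 4.*

| | Isotropic, $m=D$ | Concentrated spectrum, $\eta\to0$ |
|---|---|---|
| Optimal exponent | $1-4/\pi^2\approx0.595$ | $\approx0.326\,D_{\rm eff}/m$ |
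| Attained by | Coordinate signs | Corrected code |
| Role of nonlinear preprocessing | No gain in the exponent | Cancels first-order error |

On isotropic data at one bit per dimension, training a hash function cannot improve the exponent. A gain has to come from the spectrum, the code length or the scoring rule. On concentrated spectra, the relevant statistic is $D_{\rm eff}$, and doubling the number of bits roughly halves the optimal exponent.

The lower bound uses the fact that one encoder serves both sides. Neyshabur et al. (2013) showed that two different hash functions can be more powerful than one. A single encoder can imitate two if it can guess which vectors are queries. This is why Theorem 1 needs its two restrictions.

**Proposition 5 (Both restrictions are needed).** *Let $\Sigma=I$ and $m=\beta D$, with $\beta$ a sufficiently large constant integer. There are binary encoders for which $L\le N^{\beta^{-5/4}}$ holds:*

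*(a) with probability at least $1/4-o(1)$, under Assumption 1;*

*(b) with probability tending to one, if instead $\sqrt D\ll\log N\ll D$.*

By comparison, Theorem 4(b) gives $e^*\asymp1/\beta$. In case (b), nearest neighbors have detectably larger norms than queries, which is a form of hubness (Radovanović et al., 2010). The proof is in Appendix D.

## 8 Conclusion

In the Gaussian model, the covariance spectrum limits what any symmetric binary encoder can achieve at high recall. The limit is met by sign bits on flat spectra, and to leading order by a corrected code on concentrated ones. In between, Theorem 4 determines the optimal exponent up to an absolute constant factor.

**Limitations.** The exact exponent for intermediate spectra remains open. The results are asymptotic and concern the top inner product among independent centered Gaussian vectors. They do not cover clustered data, unbounded spectra, graph navigation, or encoders fitted to the database itself. The $O(\eta^{1/6})$ term decays slowly, and we have not tested the corrected code on real embeddings.

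## Appendix A: Proof of Theorem 1 (Shortlist Lower Bound)

We use the following standard facts.

- **Entropy inequality.** $\mathbb E_{\nu'}\phi\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^\phi$.
- **Gaussian Poincaré inequality.** For $Z\sim\mathcal N(0,\tau I)$ and smooth vector-valued $\phi$, $\mathbb E|\phi(Z)-\mathbb E\phi(Z)|^2\le\tau\,\mathbb E\|\nabla\phi(Z)\|_F^2$.
- **Gaussian channel bound.** For such a $Z$ independent of $Y$, $I(Y;Y+Z)\le\mathbb E|Y|^2/(2\tau)$.
- **Transport inequality** (Talagrand, 1996). Any $g\sim\nu$ can be coupled with $G\sim\mathcal N(0,I)$ so that $\mathbb E|g-G|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.
- **Hypercontractivity** (Nelson, 1973). For standard Gaussians $G,G'$ with correlation $r\ge0$, $\mathbb E\,w(G)w(G')\le\|w\|_{1+r}^2$.

### A.1 The Law of the Nearest Neighbor

Write $x=\Sigma^{1/2}g$ and $q=\Sigma^{1/2}h$ with $g,h$ standard Gaussian. Put
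$$n=D+m,\qquad\theta=\sqrt{2\log N},\qquad T=\frac{g^\top\Sigma h}{\|\Sigma\|_F},\qquad\hat h=\frac{\Sigma h}{|\Sigma h|}.$$
By Assumption 1, $\|\Sigma\|_F^2\asymp n$ and $\theta^4=o(n)$.

Let $P$ be the law under which $g$ and $h$ are independent. Let $P^*$ be the joint law of the nearest neighbor and the query. Both include any auxiliary coins. With $\Phi$ the normal distribution function,
$$\frac{dP^*}{dP}=w(\langle g,\hat h\rangle)\le N,\qquad w=N\Phi^{N-1}. \tag{3}$$
Thus an event of $P$-probability $o(1/N)$ has $P^*$-probability $o(1)$. Under $P^*$, the variable $\langle g,\hat h\rangle$ is a maximum of $N$ standard Gaussians. Since $|\Sigma h|/\|\Sigma\|_F\to1$ in probability, $T/\theta\to1$ in $P^*$-probability.

**Lemma 6 (Near independence).** *If $\phi,\psi$ take values in the unit ball of a Hilbert space, then $\mathbb E_{P^*}\langle\phi(g),\psi(h)\rangle=\mathbb E_P\langle\phi(g),\psi(h)\rangle+o(1)$, uniformly in $\phi,\psi$.*

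*Proof.* Let $k(r)=\mathbb E\,w(G)w(G')$ at correlation $r$. Let $h'$ be an independent copy of $h$, and put $r=\langle\hat h,\hat h'\rangle$. By Cauchy–Schwarz in $g$, the squared difference is at most
$$\mathbb E_g\big|\mathbb E_h[(w(\langle g,\hat h\rangle)-1)\psi(h)]\big|^2\le\mathbb E|k(r)-1|.$$
The Hermite expansion shows that $k$ is a power series with nonnegative coefficients and constant term $1$. Since $\mathbb Ew=1$ and $w\le N$, hypercontractivity gives
$$|k(r)-1|\le k(|r|)-1\le N^{2|r|}-1.$$
Outside an event of probability $e^{-cn}$, we have $|\Sigma h|\ge c\sqrt n$. Given $h'$, the numerator of $r=h^\top\Sigma\hat h'/|\Sigma h|$ is centered Gaussian with variance at most $1$. Hence
$$\mathbb EN^{2|r|}\le\mathbb Ee^{C|G|\log N/\sqrt n}+N^2e^{-cn}\to1.\qquad∎$$

### A.2 Decomposition into Regular Components

Let $X\sim\nu$ on $\mathbb R^n$ have covariance $\mathsf C$, and write $\bar X=X-\mathbb E_\nu X$. Call $\nu$ **$K$-regular** if:

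- **(R1)** $\log\mathbb E_\nu e^{\langle y,\bar X\rangle}\le K|y|^2$ for all $y\in\mathbb R^n$.
- **(R2)** $\log\mathbb E_\nu e^{\bar X^\top H\bar X-\langle\mathsf C,H\rangle}\le1$ for all symmetric $H$ with $\|H\|_F\le1/K$.

Condition (R1) implies $\mathsf C\preceq2KI$. By the entropy inequality, the two conditions respectively give, for every law $\nu'$,
$$|\mathbb E_{\nu'}\bar X|^2\le4K\,\mathrm{KL}(\nu'\|\nu),\qquad\|\mathbb E_{\nu'}\bar X\bar X^\top-\mathsf C\|_F\le K\big(1+\mathrm{KL}(\nu'\|\nu)\big). \tag{4}$$

**Lemma 7 (Regular decomposition).** *For all $B,\kappa>0$ there is $K$, independent of $n$, with the following property. Every law $\mu$ on $\{|X|\le B\sqrt n\}$ is a mixture $\int\nu_s\,\pi(ds)$ of $K$-regular laws with $\int\mathrm{KL}(\nu_s\|\mu)\,\pi(ds)\le\kappa n$.*

*Proof.* Put $J=\max(1,B^2/\kappa)$ and $K=12J^2$. Let $s=(z,M)$, where $z\in\mathbb R^n$ and $M$ is symmetric with $\|M\|_{\rm op}\le3J$. Define
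$$Q=\frac IJ-\frac{2M}K\succeq\frac I{2J},\qquad\ell_s(X)=-\tfrac12(X-z)^\top Q(X-z)-\frac{\|M\|_F^2}{2K}\le0.$$

Choose a probability measure $\pi$ that maximizes $\mathbb E_\mu\log Z_\pi$, where $Z_\pi=\int e^{\ell_s}\pi(ds)$. To see that it exists, compactify the parameter set by one point at which $e^{\ell}=0$. The objective is then upper semicontinuous on a compact set. A maximizer puts no mass on the added point, since renormalizing would improve it.

Perturbing $\pi$ toward a point mass shows that $\mathbb E_\mu[e^{\ell_{s'}}/Z_\pi]\le1$ for every $s'$. The $\pi$-average of the left side is $1$, so equality holds $\pi$-almost everywhere. Hence the measures $\nu_s=(e^{\ell_s}/Z_\pi)\mu$ are probability laws with mixture $\mu$, and
$$\mathbb E_{\nu_s}e^{\ell_{s'}-\ell_s}\le1\quad\text{for every }s'. \tag{5}$$

Take $s'=(z+Q^{-1}y,M)$ in (5). This gives $\log\mathbb E_{\nu_s}e^{\langle y,X-z\rangle}\le J|y|^2$. So $z$ is the mean of $\nu_s$, condition (R1) holds, and $\mathsf C\preceq2JI$.

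Now take $s'=(z,M+H)$ with $\|M+H\|_{\rm op}\le3J$. This gives
$$\log\mathbb E_{\nu_s}e^{\bar X^\top H\bar X/K}\le\frac{\langle M,H\rangle+\|H\|_F^2/2}K.$$
For $H=\mathsf C-M$, Jensen's inequality yields $\|H\|_F^2\le\|H\|_F^2/2$, so $M=\mathsf C$. Every $H$ with $\|H\|_F\le1$ is then admissible, and (R2) follows.

Finally, since $\ell_s\le0$, the average divergence is at most $-\mathbb E_\mu\log Z_\pi$. Comparing $\pi$ with the point mass at $(0,0)$ bounds this by $B^2n/(2J)\le\kappa n$. ∎

### A.3 Gaussian Exponential Moments in Subgaussian Directions

**Lemma 8 (Gaussian tail law).** *For all $K\ge1$ and $\zeta>0$ there is $c>0$ such that the following holds whenever $\theta\ge1$ and $\theta^4\le cn$. Let $\nu$ be a compactly supported $K$-regular law with mean $z$ and covariance $\mathsf C$. Let $E$ be an event with $\nu(E)\ge e^{-\theta^2}$, and put*
$$\Lambda(y)=\log\mathbb E_\nu\big[e^{\langle y,X-z\rangle}\mid E\big],\qquad R(y)=\Lambda(y)-\tfrac12y^\top\mathsf Cy.$$
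*If $Y$ is centered, satisfies (R1), and has $|Y|\le K\sqrt n$, then*
$$\Pr\big[\,|R(\theta Y/\sqrt n)|>\zeta\theta^2\,\big]\le2e^{-cn}.$$

The idea is that $\nabla R$ hardly changes when its argument is perturbed by strong noise. It can therefore be computed from very little information about $Y$. A subgaussian vector has little correlation with any such function of itself.

*Proof.* Constants $C$ depend only on $K$.

**Step 1: Derivative bounds.** Let $\nu_y$ be $\nu(\cdot\mid E)$ tilted by $e^{\langle y,X\rangle}$. Put $H_y=\mathrm{KL}(\nu_y\|\nu)$ and $v_y=\mathbb E_{\nu_y}(X-z)$. By (4), $|v_y|^2\le4KH_y$. Since $H_0\le\theta^2$, Jensen's inequality gives $\Lambda(y)\ge\langle y,v_0\rangle\ge-C\theta|y|$. Therefore
$$H_y=\langle y,v_y\rangle-\Lambda(y)-\log\nu(E)\le2|y|\sqrt{KH_y}+C\theta|y|+\theta^2,$$
and so $H_y\le C(\theta^2+|y|^2)$. The gradient of $\Lambda$ is $v_y$, and its Hessian is the covariance of $\nu_y$. By (4),
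$$|\nabla R(y)|\le C(\theta+|y|),\qquad\|\nabla^2R(y)\|_F\le C(\theta^2+|y|^2). \tag{6}$$

**Step 2: Smoothing.** Let $\sigma\ge1$ be a constant chosen below, and assume $\sigma^8c\le1$. Let $Z\sim\mathcal N(0,\tau I)$ with $\tau=\sigma^2\theta^2/n$, and put $\tilde R(y)=\mathbb ER(y+Z)$.

The Laplacian of $R$ is at most $\sqrt n\,\|\nabla^2R\|_F$ in absolute value. For $|y|\le2K\theta$, the heat equation and the Poincaré inequality, together with (6), give
$$|\tilde R(y)-R(y)|\le\frac{C\sigma^4\theta^4}{\sqrt n}\le C\sigma^4\sqrt c\,\theta^2,\qquad\mathbb E|\nabla R(y+Z)-\nabla\tilde R(y)|^2\le\frac{C\sigma^6\theta^6}n\le C\theta^2. \tag{7}$$

The function $\tilde R(y)+\frac12y^\top\mathsf Cy$ is convex, because it differs from $\mathbb E\Lambda(y+Z)$ by a constant. By (6), (7) and $R(0)=0$, its absolute value is at most $C\theta^2$ on the ball of radius $2K\theta$. Its gradient therefore has norm at most $C\theta$ on the ball of radius $K\theta$. With (7), this gives
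$$\mathbb E|\nabla R(y+Z)|^2\le C\theta^2\quad\text{for }|y|\le K\theta. \tag{8}$$
The constant in (8) does not depend on $\sigma$.

**Step 3: Information.** Condition $Y$ on any event of probability at least $e^{-cn}$, and take expectations under this conditional law. For $t\in[0,1]$, let $U=t\theta Y/\sqrt n+Z$, with $Z$ independent of $Y$.

The channel bound gives $I(Y;U)\le K^2n/(2\sigma^2)$. The average divergence of the law of $Y$ given $U$ from the original law of $Y$ is at most $I(Y;U)+cn$. By the first part of (4),
$$\mathbb E\big|\mathbb E[Y\mid U]\big|^2\le C(\sigma^{-2}+c)n\le Cn/\sigma^2 .$$
Combining this with (8),
$$\Big|\frac d{dt}\mathbb E\tilde R(t\theta Y/\sqrt n)\Big|=\frac\theta{\sqrt n}\Big|\mathbb E\big\langle\mathbb E[Y\mid U],\nabla R(U)\big\rangle\Big|\le\frac{C\theta^2}\sigma.$$

**Step 4: Conclusion.** Integrate over $t$ and use (7) at both ends:
$$|\mathbb ER(\theta Y/\sqrt n)|\le C(\sigma^{-1}+\sigma^4\sqrt c)\,\theta^2.$$
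Choose $\sigma$ large and then $c$ small, so that the right side is below $\zeta\theta^2$. Then neither $\{R(\theta Y/\sqrt n)>\zeta\theta^2\}$ nor $\{R(\theta Y/\sqrt n)<-\zeta\theta^2\}$ can be the conditioning event of Step 3. Each has probability below $e^{-cn}$. ∎

### A.4 Completing the Proof

We may assume $b:=\bar\rho^{\,2}+\xi/2<1$, since otherwise the claim is trivial. Fix $r$ with $\bar\rho<r<\sqrt b$.

Let $\kappa\in(0,1)$ be a small constant, chosen in Step 6. We write $\varepsilon$ for quantities that are at most $C\kappa^{1/4}$ for large $D$, with $C$ independent of $\kappa$. Other implied constants may depend on $\kappa$ unless we say otherwise. All estimates are uniform over encoders, so we may condition on the shared coins.

**Step 1: Labels.** Let $X=(g,f(x))\in\mathbb R^n$ and $\Omega=\{|g|^2\le2D\}$. Call a codeword $y$ *heavy* if $P[\Omega,f=y]\ge e^{-\kappa n}$. For large $D$, one of two cases holds.

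- *Heavy case.* The sets $\Omega\cap\{f=y\}$ with $y$ heavy have total probability at least $1/4$. Apply Lemma 7 to the conditional law of $X$ on each of them.
- *Light case.* The rest of $\Omega$ has probability at least $1/4$. Apply Lemma 7 to the conditional law of $X$ on that set.

In both cases use the information budget $\kappa n/8$. Call a component *good* if its divergence from the decomposed law is at most $\kappa n/4$. Assign all other outcomes one extra label.

This defines a label $s$ jointly distributed with $X$. By Markov's inequality, $s$ is good with probability at least $1/8$. For good $s$, the conditional law $\nu_s$ is $K$-regular, and its divergence from the law of $X$ is at most $2\kappa n$. Write
$$\mathbb E[X\mid s]=(\mu_s,z_s),\qquad X-\mathbb E[X\mid s]=(\bar g,\bar f),\qquad\operatorname{Cov}(X\mid s)=\begin{pmatrix}C_s&A_s^\top\\A_s&\Gamma_s\end{pmatrix}.$$

In the heavy case, $f$ is constant under each good $\nu_s$. In the light case, the divergence is at most $\kappa n/4+\log4\le\kappa n/2$, and no codeword in the support is heavy. By data processing, $f$ has entropy at least $\kappa n/2$ under $\nu_s$. An $\mathcal A$-valued variable has entropy at most a constant times its standard deviation. Summing over coordinates and applying Cauchy–Schwarz gives
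$$\operatorname{tr}\Gamma_s\ge c\kappa^2n\quad\text{in the light case}. \tag{9}$$

Label the query vector $X'=(h,f(q))$ by the same rule. Call its label $t$ and its centered part $(\bar h,\bar f')$.

**Step 2: A set of labels that behave alike.** Consider the three kernels
$$u(s,t)=\frac{\operatorname{tr}(\Sigma C_s\Sigma C_t)}{\|\Sigma\|_F^2},\qquad a(s,t)=\frac{\operatorname{tr}(A_s\Sigma A_t^\top)}{\|\Sigma\|_F^2},\qquad v(s,t)=\frac{\operatorname{tr}(\Gamma_s\Gamma_t)}{\|\Sigma\|_F^2}.$$
They are the componentwise inner products of the triples
$$\psi_s=\big(\Sigma^{1/2}C_s\Sigma^{1/2},\ A_s\Sigma^{1/2},\ \Gamma_s\big)/\|\Sigma\|_F.$$
For good labels, $|\psi_s|$ is bounded by a constant $B$.

Fix $\omega>0$, and start with $\mathcal C$ equal to the set of good labels. Suppose that $\operatorname{Cov}(\psi_s\mid s\in\mathcal C)$ has an eigenvalue above $\omega$. Split $\mathcal C$ by the sign of the centered projection on a corresponding eigenvector. Both parts have relative probability at least $\omega/(8B^2)$, and both means move by at least $\omega/(4B)$. On one part, the squared norm of the mean therefore grows by at least $(\omega/4B)^2$. Replace $\mathcal C$ by that part.

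This process stops after a bounded number of steps. The final set has probability at least some $p>0$ that is independent of $D$ and of the encoder.

Let $C_0,A,\Gamma$ be the averages of $C_s,A_s,\Gamma_s$ over $\mathcal C$. Let $u,a,v$ be the kernels evaluated at these averages. They are the means of the kernels for independent $s,t\in\mathcal C$, and each kernel has variance at most $3B^2\omega$.

Let $\Delta(s,t)$ be the sum of the three squared deviations from these means. Given $\zeta>0$, choose $\omega$ so that $\Delta$ has mean at most $\zeta^2/4$ on $\mathcal C\times\mathcal C$. The function $\mathbf 1_{\mathcal C}(s)\mathbf 1_{\mathcal C}(t)(1-\Delta/\zeta^2)$ then has $P$-expectation at least $3p^2/4$. Using tensor squares, it is an inner product of bounded vector functions of $s$ and of $t$. Apply Lemma 6 to their conditional expectations given $g$ and given $h$. For large $D$,
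$$P^*[s,t\in\mathcal C,\ \Delta\le\zeta^2]\ge p^2/2. \tag{10}$$

**Step 3: Bounding the averaged kernels.** Expectations in this step are conditional on $s\in\mathcal C$. Put $C_1=\mathbb E\,gg^\top\succeq C_0$. For symmetric $H$, the unconditional variance of $g^\top Hg$ is $2\|H\|_F^2$. Cauchy–Schwarz then gives $\|C_1-I\|_F\le\sqrt{2/p}$, so
$$u\le1+o(1). \tag{11}$$

Now consider the light case. By (9), $v\ge c\kappa^4$. Given $s$, use the transport inequality to couple $X$ with $G\sim\mathcal N(0,I_D)$ so that $\mathbb E|\bar g-G|^2\le4\kappa n$. Write
$$A=A'+A'',\qquad A'=\mathbb E\,\bar fG^\top,\qquad A''=\mathbb E\,\bar f(\bar g-G)^\top.$$

The second-moment matrix of $\bar f-A'G$ is $\Gamma-A'A'^\top$, so $A'A'^\top\preceq\Gamma$. By the definition of $\gamma$ and Jensen's inequality, row $i$ of $A'$ has squared norm at most $\gamma\Gamma_{ii}$. Lemma 2 gives
$$\|A'\Sigma^{1/2}\|_F^2\le(\bar\rho+o(1))\|\Sigma\|_F\|\Gamma\|_F.$$

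Let $\Xi=\mathbb E(\bar g-G)(\bar g-G)^\top$. Cauchy–Schwarz over two independent copies gives $\|A''\|_F^2\le\|\Gamma\|_F\|\Xi\|_F$. Since $\Xi\preceq4I+2(C_1-I)$ and $\operatorname{tr}\Xi\le4\kappa n$,
$$\|\Xi\|_F^2\le16\kappa n+2\sqrt{2/p}\,\|\Xi\|_F,\qquad\text{so}\qquad\|\Xi\|_F\le4\sqrt{\kappa n}+O(1).$$
The triangle inequality and $\|\Sigma\|_{\rm op}\le1$ now give
$$\frac a{\sqrt v}=\frac{\|A\Sigma^{1/2}\|_F^2}{\|\Sigma\|_F\|\Gamma\|_F}\le\bar\rho+\varepsilon. \tag{12}$$

**Step 4: Centering the scores.** Put
$$S=\frac{\langle f(x),f(q)\rangle}{\|\Sigma\|_F},\qquad\bar S=\frac{\langle\bar f,\bar f'\rangle}{\|\Sigma\|_F},\qquad\bar T=\frac{\bar g^\top\Sigma\bar h}{\|\Sigma\|_F}.$$
Then
$$\|\Sigma\|_F(T-\bar T)=\mu_s^\top\Sigma h+g^\top\Sigma\mu_t-\mu_s^\top\Sigma\mu_t.$$

Good labels have $|\mu_s|^2\le4\kappa n$ by the transport inequality. Under $P$, the first term given a good $s$ is centered Gaussian with variance at most $4\kappa n$. The same holds for the second term given a good $t$. The third term is a conditional expectation of the first, so it obeys the same exponential-moment bound.

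Hence, for a constant $C$ independent of $\kappa$,
$$P\big[s,t\text{ good},\ |T-\bar T|>C\sqrt\kappa\,\theta\big]=o(1/N).$$
Let $\mathcal G=\{\bar T\ge(1-2C\sqrt\kappa)\theta\}$. By §A.1,
$$P^*[s,t\text{ good},\ \mathcal G^c]\to0. \tag{13}$$

For the quantized score, put $j=\lfloor\langle\bar f,z_t\rangle/\|\Sigma\|_F\rfloor$ and define the *context* $\chi=(s,j,t,X')$. There is a number $S_0$ determined by $\chi$ such that
$$S_0+\bar S\le S<S_0+\bar S+1. \tag{14}$$
Under $P$, the law of $X$ given $\chi$ is $\nu_\chi=\nu_s(\cdot\mid j)$. The law of $X'$ given $(s,j,t)$ is $\nu_t$.

**Step 5: Tail estimates.** We call $\chi$ *typical* if $s,t\in\mathcal C$ and
$$\Big|\theta^{-2}\log\mathbb E_{\nu_\chi}e^{\theta(\alpha\bar T+\alpha'\bar S)}-\tfrac12\big(u\alpha^2+2a\alpha\alpha'+v\alpha'^2\big)\Big|\le\kappa \tag{15}$$
holds for the pairs $(\alpha,\alpha')$ used below. There are at most five such pairs. They are bounded in terms of $\kappa$, independently of $\zeta$.

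We first show that typical contexts are likely enough. Fix good labels $s,t$. Each of the following holds outside an event of $P$-probability $o(1/N)$.

- The value of $j$ has $\nu_s$-probability at least $N^{-2}=e^{-\theta^2}$. By (R1), the other values have total probability at most $\sum_j\min(N^{-2},Ce^{-cj^2})=O(\theta N^{-2})$.
- The conclusion of Lemma 8, with accuracy $\kappa/3$, holds for $Y=\sqrt n\,(\alpha\Sigma\bar h,\alpha'\bar f')/\|\Sigma\|_F$. The lemma applies given $(s,j,t)$, with a larger constant $K$, and the failure probability is at most $2e^{-cn}$.
- The quantity $Y^\top\operatorname{Cov}(X\mid s)Y/n$ is within $\kappa/3$ of its mean $u(s,t)\alpha^2+2a(s,t)\alpha\alpha'+v(s,t)\alpha'^2$. It is a quadratic form in $(\bar h,\bar f')$ with Frobenius norm $O(n^{-1/2})$. By (R2) for $\nu_t$, the failure probability is $O(e^{-c\sqrt n})$.

Choose $\zeta$ in Step 2 so that $\Delta\le\zeta^2$ changes this mean by at most $\kappa/3$. Then (3) and (10) give
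$$P^*[\chi\text{ typical}]\ge p^2/2-o(1). \tag{16}$$

Fix a typical $\chi$. Chernoff's bound with $(\alpha,\alpha')=(1,0)$, together with (11), gives
$$\nu_\chi(\mathcal G)\le N^{-1+\varepsilon}. \tag{17}$$
The heavy case needs only this estimate.

In the light case, take $(\alpha,\alpha')=(1,(r-\bar\rho)/\sqrt v)$. By (11) and (12), Chernoff's bound gives
$$\nu_\chi\big(\mathcal G\cap\{\bar S\ge r\sqrt v\,\theta-1\}\big)\le N^{-1-(r-\bar\rho)^2+\varepsilon}. \tag{18}$$

For a lower bound, put $r_i=r+3i\sqrt\kappa$ for $i=0,1,2$, and use (15) at the pairs $(0,r_i/\sqrt v)$. Tilt $\nu_\chi$ by $\exp(r_1\theta\bar S/\sqrt v)$. Under the tilted law, Chernoff's bound shows that $\bar S/(\theta\sqrt v)\in[r_0,r_2]$ with probability at least $1-2e^{-5\kappa\theta^2/2}$. Undoing the tilt,
$$\nu_\chi(\bar S\ge r\sqrt v\,\theta)\ge\tfrac12e^{\theta^2(r_1^2/2-\kappa-r_1r_2)}\ge N^{-r^2-\varepsilon}. \tag{19}$$

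**Step 6: Conclusion.** Let $y(X')$ be the largest score value $y$ with $P[S\ge y\mid X']>N^{-b}$. Put $\mathcal U=\{S>y(X')\}$, so that $P(\mathcal U)\le N^{-b}$. We claim that every typical context satisfies
$$\nu_\chi(\mathcal U\cap\mathcal G)\le N^{-1+r^2+\varepsilon}\,\nu_\chi(\mathcal U)+N^{-1-(r-\bar\rho)^2+\varepsilon}. \tag{20}$$

- In the heavy case, $\nu_\chi(\mathcal U)$ is $0$ or $1$, and (17) gives (20).
- In the light case with $S_0+r\sqrt v\,\theta>y(X')$, (14) shows that $\mathcal U$ contains the event in (19). Then (17) and (19) give (20).
- In the remaining case, (14) shows that $\mathcal U\subseteq\{\bar S\ge r\sqrt v\,\theta-1\}$. Then (18) gives (20).

Average (20) under $P$ and use (3):
$$P^*[\mathcal U\cap\mathcal G,\ \chi\text{ typical}]\le N^{r^2-b+\varepsilon}+N^{-(r-\bar\rho)^2+\varepsilon}.$$
Choose $\kappa$ so that both exponents are negative. With (13) and (16), we obtain $P^*(\mathcal U^c)\ge p^2/2-o(1)$.

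Given $X'$, the number of database items with score at least $y(X')$ is binomial with mean above $N^{1-b}$. It exceeds $N^{1-b}/2$ with probability tending to one. When the nearest neighbor lies outside $\mathcal U$, all these items count toward $L$. The theorem follows with $\delta=p^2/3$. ∎

## Appendix B: Proof of Theorem 3 (The Corrected Code)

### B.1 Shortlists of Block Codes

**Lemma 9.** *Assume parts (a) and (b) of Assumption 1, with $N\to\infty$ and $\log N=o(D)$. Split the principal coordinates into blocks of bounded size. Suppose that the score is, up to an additive constant, a sum of uniformly bounded, mean-zero block scores with independent coins. Suppose also that its variance is of order $D$, and that its correlation with $\langle q,x\rangle$ is at least $\rho-o(1)$ for a constant $\rho>0$. Then $\Pr[L\le N^{1-\rho^2+\xi}]\to1$ for every $\xi>0$.*

*Proof.* Let $S$ be the standardized score and $\rho_D$ its correlation with $T$. The block contributions are independent and uniformly subexponential. Taylor expansion gives, for fixed $\alpha,\alpha'$,
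$$\log\mathbb E_Pe^{\theta(\alpha T+\alpha'S)}=\tfrac12\theta^2\big(\alpha^2+2\rho_D\alpha\alpha'+\alpha'^2\big)+O(\theta^3/\sqrt D).$$
Fix $\delta\in(0,\rho)$. Chernoff's bound at $(\alpha,\alpha')=(1,-\delta)$ gives
$$P\big[T\ge(1-o(1))\theta,\ S\le(\rho-\delta)\theta\big]\le N^{-1-\delta^2+o(1)}.$$
By (3), the nearest neighbor has $S>(\rho-\delta)\theta$ with probability tending to one. The expected number of items with such a score is at most $N^{1-(\rho-\delta)^2+o(1)}$. Apply Markov's inequality with $\delta$ small. ∎

### B.2 Error of One Block

**Lemma 10.** *Let $S_\beta$ be the score of the block code of §5 on independent $g,h\sim\mathcal N(0,I_d)$. For each $\beta\ge1$ and all sufficiently large $d$,*
$$\|S_\beta-\gamma\beta\langle g,h\rangle\|_2\le\big((1-\gamma)\sqrt\beta+3\beta^{1/3}\big)\sqrt d .$$
*The norm averages over the inputs and the matrices.*

*Proof.* Fix $\beta$ and let $d\to\infty$. Primes denote quantities computed from $h$. Let $S^{(2)}$ be the second-stage score.

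**Step 1: Cancellation.** The first-stage score is
$$\gamma\beta_1\langle g,h\rangle+\sqrt\gamma\big(\langle g,\mathcal E'\rangle+\langle\mathcal E,h\rangle\big)+\sum_j\langle n_j,n_j'\rangle.$$
The middle term appears with the opposite sign in $\gamma\beta_2\langle u,u'\rangle$. Hence
$$S_\beta-\gamma\beta\langle g,h\rangle=\sum_j\langle n_j,n_j'\rangle+\frac{\langle\mathcal E,\mathcal E'\rangle}{\beta_2}+\big(S^{(2)}-\gamma\beta_2\langle u,u'\rangle\big). \tag{21}$$

**Step 2: First-stage noise.** Given the rotations, put $C_{jl}=\mathbb E\,n_jn_l^\top$. We have $\mathbb E\,n_jg^\top=0$ and $C_{jj}=(1-\gamma)I$.

For $j\ne l$, let $Q=O_jO_l^\top$. The arcsine law gives $C_{jl}=\gamma\,O_j^\top(\arcsin Q-Q)O_l$, with $\arcsin$ applied entrywise. Since $|\arcsin y-y|\le|y|^3$ and $\mathbb EQ_{11}^6\le15/d^3$, we get $\mathbb E\|C_{jl}\|_F^2\le15/d$. Therefore
$$\Big\|\sum_j\langle n_j,n_j'\rangle\Big\|_2^2=\sum_{j,l}\mathbb E\|C_{jl}\|_F^2=(1-\gamma)^2\beta_1d+o(1),$$
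$$\|\langle\mathcal E,\mathcal E'\rangle\|_2=(1-\gamma)\beta_1\sqrt d+o(1),\qquad\|\langle u,u'\rangle\|_2=\sigma^2\sqrt d+o(1),$$
where $\sigma^2=1+(1-\gamma)\beta_1/(\gamma\beta_2^2)$.

**Step 3: The angle between the corrected vectors.** By the law of large numbers in rotated coordinates, $\langle g,n_j\rangle/d\to0$ and $|n_j|^2/d\to1-\gamma$. Given $g$, the $n_j$ are independent, and their laws are invariant under rotations that fix $g$. So $\langle n_j,n_l\rangle/d\to0$ for $j\ne l$. It follows that $|u|^2/d\to\sigma^2$ in probability.

Given the rotations, each $n_j$ is a rotated vector of independent centered subgaussian coordinates. Thus $u$ is subgaussian with a constant depending only on $\beta$, and $\|\langle u,u'\rangle\|_4=O(\sqrt d)$. By Bernstein's inequality, $|u|\ge\langle u,g\rangle/|g|\ge\sqrt d/2$ outside an event of probability $e^{-cd}$.

Let $\varrho=\langle u,u'\rangle/(|u||u'|)$. These bounds show that $\sqrt d\,\varrho$ is bounded in $L^4$. Convergence in probability and uniform integrability give
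$$\|d\arcsin\varrho-\langle u,u'\rangle/\sigma^2\|_2=o(\sqrt d).$$

**Step 4: Second-stage noise.** Given $u$ and $u'$, the score $S^{(2)}$ is a sum of $\beta_2d$ independent signs with mean $\gamma\arcsin\varrho$. The last term of (21) therefore has norm at most
$$\big(\sqrt{\beta_2}+\gamma\beta_2(\sigma^2-1)+o(1)\big)\sqrt d=\big(\sqrt{\beta_2}+(1-\gamma)\beta_1/\beta_2+o(1)\big)\sqrt d.$$
Add the three bounds. The claim follows from $\beta_1/\beta_2\le\beta^{1/3}$, $\beta_2\le2\beta^{2/3}$ and $2(1-\gamma)+\sqrt2<3$. ∎

### B.3 Assembling the Blocks

Put $M=m/\tau_k$. Then $1\le M=O(1)$, because $k$ is a fixed fraction of $m$. Choose $d$ so that Lemma 10 holds for all integers $\beta$ up to this bound.

Block $b$ receives $\beta_b=\lfloor M\min_{j\in b}\lambda_j\rfloor$ bits per coordinate and uses its own matrices. Drop the final incomplete block and all blocks with $\beta_b=0$. Then $\sum_bd\beta_b\le m$. Fill the unused positions with constant bits and omit them from the score $S$. Each block code is an odd function, so the block scores have mean zero.

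Set $\beta_{b(j)}=0$ on dropped coordinates. The eigenvalue ranges of the blocks have total length at most $1$, so
$$\Big(\sum_{j\le k}(M\lambda_j-\beta_{b(j)})^2\Big)^{1/2}\le\sqrt k+O(1).$$
By Hölder's inequality, $\sum_bd\beta_b^{2/3}\le k^{1/3}m^{2/3}$. Lemma 10 and independence of the blocks now give
$$\Big\|S-\gamma M\sum_{j\le k}\lambda_jg_jh_j\Big\|_2\le(1-\gamma)\sqrt m+3k^{1/6}m^{1/3}+\gamma\sqrt k+O(1).$$

Divide by $\gamma M$, and use $1/\gamma=\pi/2$ and $3/\gamma+1<6$. The omitted sum $\sum_{j>k}\lambda_jg_jh_j$ is centered and independent of the rest. Let $e$ denote the right side of (2). We obtain
$$\|\langle q,x\rangle-S/(\gamma M)\|_2^2\le(e+o(1))\operatorname{tr}\Sigma^2.$$
If $e\ge1$, there is nothing to prove. Otherwise, $S$ has variance of order $D$, and its correlation with $\langle q,x\rangle$ is at least $\sqrt{1-e}-o(1)$. Lemma 9 completes the proof. ∎

## Appendix C: Proof of Theorem 4 (Scaling Law)

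The summand in (1) equals $\max(\lambda_j-(1-\gamma)t,\ \gamma t)^2$.

### C.1 Part (a): Flat Spectra

Taking $t=\lambda_1$ gives $\bar\rho^{\,2}\le\gamma^2m\lambda_1^2/\operatorname{tr}\Sigma^2$. The score $\sum_{j\le m}\operatorname{sign}(g_j)\operatorname{sign}(h_j)$ has variance $m$ and covariance $\gamma m\lambda_1$ with $\langle q,x\rangle$. Its squared correlation equals this bound, so Theorem 1 and Lemma 9 match.

### C.2 Part (b): Concentrated Spectra

Let $k=\lfloor\eta m\rfloor$ and $c_0=(\pi/2-1)^2=(1-\gamma)^2/\gamma^2$. For $j\le k$, bound the summand by $(\lambda_j-(1-\gamma)t)^2+\gamma^2t^2$. For $j>k$, bound it by $\lambda_j^2+\gamma^2t^2$. Then
$$(1-\bar\rho^{\,2})\operatorname{tr}\Sigma^2\ge\max_{t\ge0}\Big[2(1-\gamma)t\tau_k-\big(k(1-\gamma)^2+m\gamma^2\big)t^2\Big]=\frac{c_0\tau_k^2}{m+c_0k}.$$
Theorem 1 gives $e^*\ge(c_0-O(\eta))D_{\rm eff}/m$.

For the upper bound, put $k'=\lceil2\eta m\rceil$. At least $\eta m$ indices lie in $(k,k']$, and their eigenvalues sum to at most $\eta\operatorname{tr}\Sigma$. Hence $\lambda_{k'}\le\operatorname{tr}\Sigma/m$, and
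$$\sum_{j>k'}\lambda_j^2\le\eta(\operatorname{tr}\Sigma)^2/m.$$
Apply Theorem 3 with $\alpha=2\eta$.

### C.3 Part (c): All Spectra

Put $t_k=(1-\gamma)\tau_k/(32m)$. Let $k\le m$ be the largest index with $\lambda_k\ge2t_k$. Such an index exists, because $k=1$ qualifies. Use $t=t_k$ in (1).

For $j\le k$, the summand is at most $\lambda_j^2-(1-\gamma)t\lambda_j$. For $k<j\le m$, we have $\lambda_j<2t_{k+1}\le4t$, so the summand is at most $16t^2$. Therefore
$$(1-\bar\rho^{\,2})\operatorname{tr}\Sigma^2\ge(1-\gamma)t\tau_k-16mt^2+\sum_{j>k}\lambda_j^2=\frac{(1-\gamma)^2}{64}\,\frac{\tau_k^2}m+\sum_{j>k}\lambda_j^2.$$
Since $(1-\gamma)^2/64>1/500$, Theorem 1 gives the lower bound.

For the upper bound, note that the normalized expression defining $V$ is Lipschitz in $k/m$, uniformly in $D$. Its limiting minimum is therefore approached by $k=\lceil\alpha m\rceil$ with fixed $\alpha>0$. Apply Theorem 3 and $(\pi/2+5)^2<44$. ∎

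## Appendix D: Proof of Proposition 5 (Both Restrictions Are Needed)

**Step 1: An asymmetric code.** We multiply two-digit numbers and drop the least significant product. Let $r$ be a large integer and $B=\lceil\log r\rceil$. Clip a scalar $z$ to $[-B,B]$ and write
$$r^2\operatorname{clip}(z)=rp_1+p_2+O(1).$$
Here $p_1$ and $p_2$ are integer-valued odd functions of $z$, with $|p_1|\le Br$ and $|p_2|\le r$. For a second scalar $z'$, put
$$\phi(z,z')=p_1(rp_1'+p_2')+p_2p_1'.$$
Then $r\phi=(rp_1+p_2)(rp_1'+p_2')-p_2p_2'$. For independent standard Gaussians $z,z'$, this gives $\|\phi/r^3-zz'\|_2=O(B/r^2)$.

An integer $p$ with $|p|\le H$ can be represented by a vector $y\in\{\pm1\}^{2H}$ with sum $2p$. For two such vectors, $\langle y\otimes\mathbf 1,\mathbf 1\otimes y'\rangle=4pp'$. So $4\phi$ is an inner product of sign vectors of length $\beta_0=O(B^2r^3)$.

Apply this construction to every coordinate, with the largest $r$ such that $11\beta_0\le\beta$. We obtain maps $f_1,f_2$ of length $m_0=\beta_0D$. The correlation $\rho$ of $\langle f_1(q),f_2(x)\rangle$ with $\langle q,x\rangle$ satisfies
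$$1-\rho^2\le\beta^{-4/3}(\log\beta)^{O(1)}<\beta^{-5/4}.$$
Lemma 9 does not use symmetry. The shortlist of this score is therefore at most $N^{\beta^{-5/4}}$ with probability tending to one.

**Step 2: Imitating it with one encoder.** Give each vector role 1 or role 2.

- In role 1, output $f_1(x)$ followed by $10m_0$ independent random signs with mean $1/2$.
- In role 2, output $f_2(x)$ followed by $10m_0$ ones.

Pad both with constant bits. Suppose that the query has role 1. With probability $1-O(Ne^{-cD})$, the suffix contributes at most $2.6m_0$ to every role-1 item, and one common value of at least $4.9m_0$ to every role-2 item. The prefix contributes a value in $[-m_0,m_0]$. So all role-2 items outrank all role-1 items, and they are ordered among themselves by $\langle f_1(q),f_2(x)\rangle$. If $x_*$ has role 2, then $L$ is at most the shortlist of Step 1.

**Step 3: Assigning roles.** For part (a), assign roles by fair coins. The query has role 1 and $x_*$ has role 2 with probability $1/4$.

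For part (b), assign role 2 exactly when $|x|^2\ge D+\log N$. We have
$$|q|^2=D+O_P(\sqrt D),\qquad|x_*|^2=D+(2+o_P(1))\log N+O_P(\sqrt D).$$
Since $\log N\gg\sqrt D$, both roles are correct with probability tending to one. ∎
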